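\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dm}{m^{\to}}
\newcommand{\join}{\mathop{\bowtie}\displaylimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{UTVPI-representable integer point sets:\\
a short proof of the characterization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimura, Makino, Yamada, and Yoshizumi characterized the integer solution sets of unit two-variable-per-inequality (UTVPI) systems. They showed that, for $n>1$ and any $S\subseteq\Z^n$,
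\[
\begin{aligned}
&S\text{ is UTVPI-representable}\\
&\iff\text{the directed midpoint and the median preserve }S\\
&\iff\text{the directed midpoint and some majority operation preserve }S\\
&\iff S\text{ is integrally convex and $2$-decomposable}\\
&\iff S\text{ equals its pairwise directed-midpoint closure}.
\end{aligned}
\]
We give a short proof of the whole theorem from the definitions. It does not use the inequality description of planar integrally convex sets, the projection theorem for integral convexity, or the midpoint criterion for integral convexity, on which the original proof rests.

The main step is a descent argument. If the origin satisfies every UTVPI inequality valid for an integrally convex set, then each two-coordinate projection of the set meets all four closed quadrants, and it follows that the projection contains the origin.
\end{abstract}

\noindent\textbf{Keywords:} UTVPI system, integral convexity, directed midpoint, majority operation, $2$-decomposability

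\section{Introduction}

A set of integer points can be described by the inequalities it satisfies, by the operations that preserve it, by its convexity properties, by its two-coordinate projections, or by a closure operator that fixes it. For systems of inequalities $\pm x_i\pm x_j\le b$ and $\pm x_i\le b$, called unit two-variable-per-inequality (UTVPI) systems, these descriptions fit together exactly. This is the central theorem of Kimura, Makino, Yamada, and Yoshizumi \cite[Theorem~4.2]{KMYY26}.

Their proof combines several lemmas of their own with five earlier results:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item integrally convex subsets of $\Z^2$ are UTVPI-representable \cite[Proposition~2.1]{MMTT19};
\item projections of integrally convex sets are integrally convex \cite[Theorem~3.1]{MM19};
\item integral convexity can be tested at midpoints \cite[Theorem~2.1]{MT23};
\item the median preserves linear inequalities in two variables \cite[Theorem~3.2]{BM18};
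\item sets preserved by a majority operation are $2$-decomposable \cite{BP75,JCC98}.
\end{itemize}
We show that three short arguments replace the first four of these results together with the lemmas that accompany them. The fifth has a classical proof of a few lines, which we include.

\subsection*{Main results}

Fix an integer $n>1$ and put $V=\{1,\dots,n\}$. Our contribution is a self-contained proof of the equivalences in the abstract for every $S\subseteq\Z^V$, whether empty, finite, or infinite (Theorem~\ref{thm:main}). It differs from the proof in \cite{KMYY26} in four places.

\medskip
\noindent(a): Four quadrants.
To pass from integral convexity to inequalities, we do not describe the convex hull of any projection. We move a point of $S$ into a prescribed quadrant by steps that gain one unit in one coordinate and lose at most one in the other (Lemma~\ref{lem:quadrants}). This replaces both the planar theorem and the projection theorem. Unbounded and lower-dimensional sets need no separate treatment.

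\medskip
\noindent(b): A sum of squares.
To pass from the directed midpoint to integral convexity, we choose a convex combination that minimizes the mean squared norm (Lemma~\ref{lem:squares}). This one choice replaces the midpoint criterion. The proof of that criterion in \cite{MT23} is an iterative procedure that treats the coordinates in turn and tracks the range and the number of extreme generators in each.

\medskip
\noindent(c): One argument for both operations.
The median and the directed midpoint are monotone and commute with the reflections of $\Z$. A one-line computation shows that every such operation preserves UTVPI inequalities (Lemma~\ref{lem:monotone}).

\medskip
\noindent(d): One cycle of implications.
We place the fixed-point condition between the majority condition and the convexity condition. The local-to-global criterion \cite[Theorem~3.5]{KMYY26} and the second appeal to the planar theorem, in \cite[Lemma~3.6]{KMYY26}, are then unnecessary.

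\subsection*{Related work}

The characterizations by operations and by pairwise closure already appear in the earlier preprint \cite{KMYY24}. Integral convexity is due to Favati and Tardella \cite{FT90}; see also \cite{Mur03,MT23}. Tamura and Tsurumi \cite{TT21} introduced the directed midpoint and showed that closedness under it implies integral convexity. Their theorem on $2$-separable convex functions, applied to indicator functions, also shows that this operation preserves UTVPI inequalities.

Several of our tools are borrowed. The two lemmas of Section~\ref{sec:pairwise} are known, and so are their proofs. In (a), we apply integral convexity at a nearby point of a segment, as is done for local optimality criteria \cite{FT90,MMTT19}. The planar theorem itself is obtained in \cite{MMTT19} by a different route, which assembles the convex hull from its pieces in unit squares. In (b), the exchange of two distant points for points near their midpoint comes from \cite{MT23}, and the use of a quadratic potential is familiar from uncrossing arguments such as that of \cite{EG77}. Part (c) is the integer analogue of the classical fact that monotone self-dual Boolean functions preserve $2$-CNF formulas.

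\subsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:pairwise} relates pairwise closure and majority operations to $2$-decomposability. Section~\ref{sec:main} states the theorem, proves the three lemmas described above, and closes the cycle.

\section{Preliminaries}\label{sec:prelim}

The definitions below agree with those of \cite{KMYY26}.

\subsection{\texorpdfstring{$2$}{2}-decomposability}

For $W\subseteq V$, the projection $\pi_W:\Z^V\to\Z^W$ deletes the coordinates outside $W$. Given a set $T_W\subseteq\Z^W$ for each pair $W\in\binom V2$, the \emph{join} of these sets is
\[
\join_{W\in\binom V2}T_W
=\Bigl\{x\in\Z^V:\pi_W(x)\in T_W\text{ for each }W\in\tbinom V2\Bigr\}.
\]
Any $S\subseteq\Z^V$ lies in the join of its own two-coordinate projections.

\begin{definition}[\cite{JCC98}]
We call $S$ \emph{$2$-decomposable} when it equals $\join_{W\in\binom V2}\pi_W(S)$.
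\end{definition}

\subsection{Operations and closed sets}

An operation $f:\Z^k\to\Z$ acts on $k$ vectors coordinate by coordinate, so it commutes with projections. A set is \emph{$f$-closed} if it contains $f(x^{(1)},\dots,x^{(k)})$ whenever it contains $x^{(1)},\dots,x^{(k)}$. The smallest $f$-closed superset of $T$ is denoted by $\cl_f(T)$.

A \emph{majority operation} is a map $g:\Z^3\to\Z$ with $g(a,a,b)=g(a,b,a)=g(b,a,a)=a$ for all $a,b$. The median is an example. The \emph{directed midpoint} is
\[
\dm(a,b)=
\begin{cases}
\lceil (a+b)/2\rceil & \text{if }a\ge b,\\
\lfloor (a+b)/2\rfloor & \text{if }a<b,
\end{cases}
\]
that is, $(a+b)/2$ rounded toward $a$. The integers $p=\dm(a,b)$ and $q=\dm(b,a)$ are the floor and the ceiling of $(a+b)/2$ in some order. Hence both lie between $a$ and $b$, and
\begin{equation}\label{eq:mid}
p+q=a+b,\qquad |p-q|\le\min\{1,|a-b|\}.
\end{equation}

\subsection{Convexity and inequality representations}

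For $u\in\R^V$, put $N(u)=\{x\in\Z^V:\|x-u\|_\infty<1\}$.

\begin{definition}
We call $S\subseteq\Z^V$ \emph{integrally convex} when $u\in\conv(S\cap N(u))$ for each $u\in\conv(S)$.
\end{definition}

\begin{definition}
A \emph{UTVPI inequality} is an inequality $ax\le b$ in which $b\in\R$ and $a\in\{0,\pm1\}^V$ has at most two nonzero entries. We call $S\subseteq\Z^V$ \emph{UTVPI-representable} when it is the set of integer solutions of a family of such inequalities.
\end{definition}

The family may be infinite, but finite families give the same sets. Indeed, $0\le-1$ represents the empty set, and in a feasible family the inequalities with a common left-hand side can be merged into one. An inequality is \emph{valid} for $S$ if all points of $S$ satisfy it.

On integer points, every UTVPI inequality is equivalent to one of the form
\begin{equation}\label{eq:normal}
\sigma x_i+\tau x_j\le r,\qquad \sigma,\tau\in\{\pm1\},\quad r\in\Z,
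\end{equation}
where $i=j$ is allowed. To see this, write $\sigma x_i\le b$ as $\sigma x_i+\sigma x_i\le 2b$, write $0\le b$ as $x_1-x_1\le b$, and round all right-hand sides down.

Integer translations, permutations of coordinates, and sign changes of coordinates commute with $\conv$ and $N$, so they preserve integral convexity. They also carry UTVPI inequalities to UTVPI inequalities.

\section{Pairwise closure and majority operations}\label{sec:pairwise}

The \emph{pairwise directed-midpoint closure} of $S\subseteq\Z^V$ is
\[
\Phi_{\dm}(S)=\join_{W\in\binom V2}\cl_{\dm}\bigl(\pi_W(S)\bigr).
\]
We need two known facts, which we prove to keep the paper self-contained. The first is a case of \cite[Proposition~3.3]{KMYY26}. The second goes back to Baker and Pixley \cite{BP75}; see also \cite{JCC98}.

\begin{lemma}\label{lem:fixed}
A set $S\subseteq\Z^V$ equals $\Phi_{\dm}(S)$ if and only if it is $\dm$-closed and $2$-decomposable.
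\end{lemma}

\begin{proof}
As $\dm$ commutes with projections, joins and projections of $\dm$-closed sets are $\dm$-closed. So either condition forces $S$ to be $\dm$-closed. For such a set we have $\Phi_{\dm}(S)=\join_{W}\pi_W(S)$, and the two conditions coincide.
\end{proof}

\begin{lemma}\label{lem:majority}
If $S\subseteq\Z^V$ is $g$-closed for a majority operation $g$, then $S$ is $2$-decomposable.
\end{lemma}

\begin{proof}
Let $z\in\join_W\pi_W(S)$. We show by induction on $|U|\ge2$ that, for each $U\subseteq V$, some point of $S$ agrees with $z$ on $U$. For $|U|=2$ this is the choice of $z$. Otherwise, take distinct $j_1,j_2,j_3\in U$ and points $x^{(k)}\in S$ that agree with $z$ on $U\setminus\{j_k\}$. In each coordinate of $U$, at least two of these three points agree with $z$. Hence $g(x^{(1)},x^{(2)},x^{(3)})\in S$ agrees with $z$ on $U$. The case $U=V$ gives $z\in S$.
\end{proof}

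\section{Characterizations of UTVPI-representability}\label{sec:main}

\begin{theorem}[Kimura, Makino, Yamada, and Yoshizumi \cite{KMYY26}]\label{thm:main}
Let $n>1$. These five conditions on a set $S\subseteq\Z^V$ are equivalent:
\begin{enumerate}
\setlength{\itemsep}{2pt}
\item[\textup{(i)}] $S$ is UTVPI-representable;
\item[\textup{(ii)}] $S$ is $\dm$-closed and median-closed;
\item[\textup{(iii)}] $S$ is $\dm$-closed and $g$-closed for some majority operation $g$;
\item[\textup{(iv)}] $S$ is integrally convex and $2$-decomposable;
\item[\textup{(v)}] $S=\Phi_{\dm}(S)$.
\end{enumerate}
\end{theorem}

The next three lemmas are independent of one another. They lead from inequalities to operations, from operations to convexity, and from convexity back to inequalities.

\begin{lemma}[Monotone operations]\label{lem:monotone}
Let $f:\Z^k\to\Z$ be nondecreasing in each argument, and suppose that
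\begin{equation}\label{eq:reflect}
f(r\mathbf 1-t)=r-f(t)\qquad(r\in\Z,\ t\in\Z^k),
\end{equation}
where $\mathbf 1=(1,\dots,1)$. Then every UTVPI-representable set is $f$-closed. Both the median and $\dm$ satisfy these hypotheses.
\end{lemma}

\begin{proof}
Take $k$ integer solutions of \eqref{eq:normal}, and let $s,t\in\Z^k$ list their $i$th and $j$th coordinates. Then $\sigma s\le r\mathbf 1-\tau t$. The case $r=0$ of \eqref{eq:reflect} says that $f$ is odd, so
\[
\sigma f(s)=f(\sigma s)\le f(r\mathbf 1-\tau t)=r-\tau f(t).
\]
Thus $f$ maps the $k$ solutions to a solution.

The median clearly satisfies the hypotheses. The rule ``round the midpoint toward the first argument'' is invariant under reflections of $\Z$, so $\dm$ satisfies \eqref{eq:reflect}. Finally, raising $a$ or $b$ by one cannot lower $\dm(a,b)$, because $\lceil(a+b)/2\rceil=\lfloor(a+b+1)/2\rfloor$.
\end{proof}

\begin{lemma}[Sum of squares]\label{lem:squares}
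Every $\dm$-closed set $S\subseteq\Z^V$ is integrally convex.
\end{lemma}

\begin{proof}
Let $u\in\conv(S)$. For a large integer $M$, the finite $\dm$-closed set $T=S\cap[-M,M]^V$ has $u$ in its convex hull. By compactness, we can choose a convex combination $u=\sum_{x\in T}\lambda_xx$ that minimizes $\sum_{x\in T}\lambda_x\|x\|_2^2$.

Suppose that two points $x,y$ of positive weight satisfy $\|x-y\|_\infty\ge2$. The points $p=\dm(x,y)$ and $q=\dm(y,x)$ lie in $T$, and \eqref{eq:mid} gives $p+q=x+y$ and $\|p-q\|_2<\|x-y\|_2$. By the parallelogram law,
\[
\|p\|_2^2+\|q\|_2^2<\|x\|_2^2+\|y\|_2^2 .
\]
Moving weight $\min\{\lambda_x,\lambda_y\}$ from $x$ to $p$ and from $y$ to $q$ therefore keeps $u$ and lowers the objective, a contradiction.

Consequently, each point $x$ of positive weight satisfies
\[
\|x-u\|_\infty\le\sum_{y\ne x}\lambda_y\|x-y\|_\infty\le1-\lambda_x<1,
\]
and so $u\in\conv(S\cap N(u))$.
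\end{proof}

\begin{lemma}[Four quadrants]\label{lem:quadrants}
Let $S\subseteq\Z^V$ be integrally convex, and let $z\in\Z^V$ satisfy every UTVPI inequality valid for $S$. Then $\pi_W(z)\in\pi_W(S)$ for each $W\in\binom V2$.
\end{lemma}

\begin{proof}
After translating and renumbering, we may assume that $z=0$ and $W=\{1,2\}$. For $\sigma,\tau\in\{0,\pm1\}$, the inequality $\sigma x_1+\tau x_2\ge1$ fails at $z$, so it is not valid for $S$. Hence
\begin{equation}\label{eq:witness}
\text{for all }\sigma,\tau\in\{0,\pm1\},\text{ some }x\in S\text{ has }\sigma x_1+\tau x_2\le0 .
\end{equation}

We claim that $\pi_W(S)$ meets each of the four closed quadrants. Sign changes preserve \eqref{eq:witness}, so it suffices to find $x\in S$ with $x_1\le0$ and $x_2\le0$. By \eqref{eq:witness}, there are points $x\in S$ with $x_1+x_2\le0$. Choose one that minimizes $h(x)=\max\{0,x_1,x_2\}$, and suppose that $h(x)>0$. By symmetry we may assume that $h(x)=x_1$, so that $x_2\le-1$. Use \eqref{eq:witness} to pick $y\in S$ with $y_1\le0$, and put
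\[
u=x+\frac{y-x}{\|y-x\|_\infty}\in\conv(S).
\]
Then $u_1<x_1$ and $u_2\le x_2+1$. Since $u\in\conv(S\cap N(u))$, some $w\in S\cap N(u)$ has $w_1\le u_1$. This point is integral and has $w_2<u_2+1$, so
\[
w_1\le x_1-1,\qquad w_2\le x_2+1\le0 .
\]
Thus $w_1+w_2\le0$ and $h(w)<h(x)$. This contradiction proves the claim.

The convex set $\conv(S)$ now contains a point with first coordinate $0$ and second coordinate at least $0$, on the segment between the points found for the two upper quadrants. The two lower quadrants likewise give a point with first coordinate $0$ and second coordinate at most $0$. Between these two lies a point $v\in\conv(S)$ with $v_1=v_2=0$. By integral convexity, $S\cap N(v)$ is nonempty, and each of its points has its first two coordinates equal to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We follow the cycle (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (v) $\Rightarrow$ (iv) $\Rightarrow$ (i).

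Lemma~\ref{lem:monotone} gives (i) $\Rightarrow$ (ii), and taking $g$ to be the median gives (ii) $\Rightarrow$ (iii). Lemmas~\ref{lem:majority} and~\ref{lem:fixed} give (iii) $\Rightarrow$ (v). Lemmas~\ref{lem:fixed} and~\ref{lem:squares} give (v) $\Rightarrow$ (iv).

Assume (iv), and consider the family of all UTVPI inequalities valid for $S$. Each point of $S$ is a solution. Conversely, by Lemma~\ref{lem:quadrants}, each integer solution lies in $\join_W\pi_W(S)$, which equals $S$. Hence this family represents $S$, and (i) holds.
\end{proof}

\begin{remark}
When $n=2$, every set is $2$-decomposable. The planar theorem \cite[Proposition~2.1]{MMTT19} is therefore the case $n=2$ of (i) $\Leftrightarrow$ (iv), and it comes out as a consequence of the proof above.
\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{BP75}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
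\emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem{BM18}
M.~Bodirsky and M.~Mamino.
A polynomial-time algorithm for median-closed semilinear constraints.
arXiv:1808.10068, 2018.

\bibitem{EG77}
J.~Edmonds and R.~Giles.
A min-max relation for submodular functions on graphs.
\emph{Annals of Discrete Mathematics}, 1:185--204, 1977.

\bibitem{FT90}
P.~Favati and F.~Tardella.
Convexity in nonlinear integer programming.
\emph{Ricerca Operativa}, 53:3--44, 1990.

\bibitem{JCC98}
P.~Jeavons, D.~Cohen, and M.~C. Cooper.
Constraints, consistency and closure.
\emph{Artificial Intelligence}, 101:251--265, 1998.

\bibitem{KMYY24}
K.~Kimura, K.~Makino, S.~Yamada, and R.~Yoshizumi.
Characterizing the integer points in 2-decomposable polyhedra by closedness under operations.
arXiv:2401.06405, 2024.

\bibitem{KMYY26}
K.~Kimura, K.~Makino, S.~Yamada, and R.~Yoshizumi.
UTVPI-representable integer point sets: discrete convexity, polymorphisms, and pairwise closure.
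arXiv:2608.24078, 2026.

\bibitem{MM19}
S.~Moriguchi and K.~Murota.
Projection and convolution operations for integrally convex functions.
\emph{Discrete Applied Mathematics}, 255:283--298, 2019. arXiv:1710.04077.

\bibitem{MMTT19}
S.~Moriguchi, K.~Murota, A.~Tamura, and F.~Tardella.
Scaling, proximity, and optimization of integrally convex functions.
\emph{Mathematical Programming}, 175:119--154, 2019. arXiv:1703.10705.

\bibitem{Mur03}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, 2003.

\bibitem{MT23}
K.~Murota and A.~Tamura.
Recent progress on integrally convex functions.
\emph{Japan Journal of Industrial and Applied Mathematics}, 40:1445--1499, 2023. arXiv:2211.10912.

\bibitem{TT21}
A.~Tamura and K.~Tsurumi.
Directed discrete midpoint convexity.
\emph{Japan Journal of Industrial and Applied Mathematics}, 38:1--37, 2021. arXiv:2001.11676.

\end{thebibliography}

\end{document}
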